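\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round,semicolon,authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem*{thmagain}{Theorem 1}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Loss}{\mathscr{L}}
\newcommand{\avgL}{\overline{\mathscr{L}}}

\title{Conjugate Natural Selection from a Single Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Raab, de Alfaro, and Liu that Fisher-Rao natural gradient descent (FR-NGD) is the best least-squares approximation of the replicator equation within a parametric family. The approximation error is a variance, and the theorem follows once a single covariance is shown to vanish. The argument covers arbitrary hypothesis spaces and singular Fisher matrices. It needs no derivative of the error, no construction of a projection, no choice of basis, and no theorem on ranges or quadratic minimization.
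\end{abstract}

\noindent\textbf{Keywords:} natural selection $\cdot$ replicator equation $\cdot$ natural gradient $\cdot$ Fisher information $\cdot$ least squares

\section{Introduction}

Selection reweights a population. When each \emph{hypothesis} $h$ (a trait, a strategy, a model) incurs a loss $\Loss(h)$, the replicator equation lets its frequency $\rho(h)$ grow at a rate equal to its advantage over the mean loss $\avgL$:
\[
  \dot\rho(h)=\rho(h)\big[\avgL-\Loss(h)\big].
\]
A distribution $\rho(h;\theta)$ with finitely many parameters usually cannot follow this equation exactly. Which motion of $\theta$ comes closest? \citet{raab} showed that the answer is Fisher-Rao natural gradient descent (FR-NGD; \citealp{amari}), and named this fact \emph{conjugate natural selection}.

\textbf{We derive their theorem from the vanishing of one covariance.} Add to the loss of each hypothesis the growth rate that the parametric motion gives it. Under exact replicator dynamics this sum would be constant, and in general its variance is twice the approximation error. Under FR-NGD the sum is uncorrelated with the score. Changing the motion adds a linear combination of scores to the sum, and so cannot lower its variance.

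\subsection{Related Work}

The proof of \citet{raab} passes through seven lemmas to obtain the gradient and Hessian of the error, and concludes by convexity. For a singular Fisher matrix, it also uses that the Moore-Penrose update solves the linear system defining the flow. This requires the system to be consistent, which is not proved there.

The least-squares property of natural gradients is older. \citet{kakade} obtains it for the compatible function approximation of \citet{sutton}, by differentiating the error and inverting the Fisher matrix. \citet[Eq.~2.2]{nurbekyan} take it as their definition of the natural gradient. \citet[Sec.~4]{mcm} give it for Fisher-Rao flows on finite sets, and \citet[Lem.~3.7]{dumont} prove a version by expanding the squared norm.

Closest to our purpose are the arguments that cover the pseudoinverse. \citet[Lem.~1, Thm.~1]{oostrum} work in finite dimensions: they take the orthogonal projection of the ambient gradient and check that the pseudoinverse formula reproduces it. \citet[App.~A]{mz} extend this to Hilbert spaces, using an adjoint operator and an orthonormal basis of the tangent space. \citet[App.~D.4]{raykov} factor the Fisher matrix as $TT^{*}$ for an operator $T$ on $L^2$, and invoke $\operatorname{range}(TT^{*})=\operatorname{range}(T)$. One can also expand the error and apply the theory of singular quadratic minimization (\citealp[App.~A.5.5]{boyd}; see \citealp{gallier} for proofs).

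Each of these routes to the full theorem relies on an auxiliary result about projections, ranges, or quadratic forms. \textbf{Our simplification is to do without that result}: we compute the squared length of the defect in the linear system and find zero, in the single line~\eqref{eq:zero}. The ingredients are classical. That line is a probabilistic form of the usual proof that $\ker A^{*}A=\ker A$. The line after it is the Pythagorean step familiar from least squares, control variates, and the covariance criterion for minimum-variance estimators \citep{lehmann}. Only their arrangement into a shorter complete proof is claimed here.

\section{Preliminaries}

We fix the setting in Section~\ref{sec:setting} and define the two dynamics to be compared in Sections~\ref{sec:rep} and~\ref{sec:ngd}. The definitions are those of \citet{raab}, written in vector notation.

\subsection{Setting}\label{sec:setting}

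Let $\HH$ be any space of hypotheses with a reference measure $\mu$, such as counting or Lebesgue measure. Let $\rho(h;\theta)$ be probability densities on $\HH$, differentiable in $\theta\in\RR^n$, and let $\Loss\colon\HH\to\RR$ be a loss. We work at one instant and one value of $\theta$, and all moments refer to $H\sim\rho(\,\cdot\,;\theta)$. The loss may change from one instant to the next, but the gradient $\nabla=\nabla_\theta$ holds it fixed.

\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{cl}
\toprule
$\avgL$ & the mean loss $\E[\Loss]$, a function of $\theta$ \\
$s$ & the score, a random vector in $\RR^n$ \\
$\F,\ \F^\dagger$ & the Fisher matrix and its Moore-Penrose inverse \\
$v$ & a candidate value of the velocity $\dot\theta$ \\
$\Err(v)$ & the natural deviation of that velocity \\
$v\cdot w,\ |v|$ & the Euclidean inner product and norm on $\RR^n$ \\
\bottomrule
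\end{tabular}
\end{table}

\begin{defi}
\emph{The score} is $s=\nabla\log\rho$ where $\rho>0$, and $s=0$ elsewhere.
\end{defi}

A zero of $\rho(h;\cdot)$ is a minimum, so $\nabla\rho=\rho s$ holds everywhere. We make explicit two conventions that \citet{raab} use tacitly. Both hold automatically when $\HH$ is finite.
\begin{itemize}
\item[(A)] The score and the loss have finite second moments.
\item[(B)] For $u=1$ and $u=\Loss$, one may differentiate under the integral: $\nabla\int u\rho\,d\mu=\int u\nabla\rho\,d\mu$.
\end{itemize}
Section~\ref{sec:limits} explains why neither weakens the theorem.

\subsection{Replicator Dynamics}\label{sec:rep}

\begin{defi}
\emph{The replicator dynamics} assign to $\rho$ the velocity
\begin{equation}\label{eq:rep}
  \dot\rho^{\star}=\rho\,\big(\avgL-\Loss\big).
\end{equation}
\end{defi}

The prescribed growth rate is therefore $\avgL-\Loss$. By the chain rule, the growth rate realized by $\dot\theta=v$ is $\frac{d}{dt}\log\rho=v\cdot s$.

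\subsection{Fisher-Rao Natural Gradient Descent}\label{sec:ngd}

\begin{defi}
\emph{The Fisher matrix} is $\F=\Cov[s,s]$.
\end{defi}

Two of the equations defining $\F^\dagger$ say that $(\F\F^\dagger)\F=\F$ and that $\F\F^\dagger$ is symmetric. Since $\F$ is symmetric, transposing the first gives the only property of $\F^\dagger$ that we use:
\begin{equation}\label{eq:penrose}
  \F\F\F^\dagger=\F.
\end{equation}

\begin{defi}
A velocity $v$ follows \emph{FR-NGD} if it obeys either of the equations
\begin{align}
  v&=-\F^\dagger\nabla\avgL &&\text{(the \emph{primal} gradient flow),}\label{eq:primal}\\
  \F v&=-\nabla\avgL &&\text{(the \emph{conjugate} gradient flow).}\label{eq:conj}
\end{align}
\end{defi}

We assume neither that $\F$ is invertible nor that \eqref{eq:conj} has a solution.

\section{Conjugate Natural Selection}

The quality of a velocity is judged by comparing its growth rates with those prescribed by \eqref{eq:rep}.

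\begin{defi}
\emph{The natural deviation} of $v\in\RR^n$ is
\begin{equation}\label{eq:err}
  \Err(v)=\frac12\E\Big[\big(v\cdot s-(\avgL-\Loss)\big)^2\Big]
  =\frac12\int_{\rho>0}\frac{(\dot\rho-\dot\rho^\star)^2}{\rho}\,d\mu .
\end{equation}
\end{defi}

\begin{thm}[Conjugate Natural Selection; \citealp{raab}]\label{thm:cns}
Every velocity $v$ obeying \eqref{eq:primal} or \eqref{eq:conj} minimizes $\Err$ over $\RR^n$. More precisely,
\begin{equation}\label{eq:gap}
  \Err(v+w)=\Err(v)+\tfrac12\Var[w\cdot s]\qquad\text{for all }w\in\RR^n.
\end{equation}
\end{thm}

The proof, in Appendix~\ref{sec:proof}, writes $2\Err(v)$ as the variance of $\Loss+v\cdot s$ and shows that the covariance of this variable with $s$ has length zero. The original statement asks for a twice-differentiable parameterization, but one derivative is enough.

\subsection{Applications}

Identity \eqref{eq:gap} also gives the converse: \textbf{every optimal velocity follows the conjugate flow}. Let $v$ be the primal velocity, which the proof shows to satisfy \eqref{eq:conj}. If $v+w$ is also optimal, then $w\cdot s$ is almost surely constant. Hence $\F w=\Cov[s,w\cdot s]=0$, and $v+w$ satisfies \eqref{eq:conj} too.

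Taking $w=-v$ instead gives $\Var[\Loss]=2\Err(v)+v\cdot\F v$. For a loss that does not vary in time, FR-NGD therefore satisfies
\[
  -\frac{d}{dt}\avgL=v\cdot\F v=\Var[\Loss]-2\Err(v).
\]
This is the partition of variance behind Fisher's fundamental theorem \citep[see][]{frank}, with the scores in the role of the genetic predictors.

\subsection{Limitations}\label{sec:limits}

When $\F$ is invertible, \eqref{eq:zero} is unnecessary and our proof becomes the textbook least-squares argument. In that special case it shortens the proof of \citet{raab}, but gains nothing over expanding the square. The gain over the other arguments above concerns the full statement, in which $\F$ may be singular.

Convention (A) excludes no meaningful case. Without square-integrable scores, $\F$ is undefined. If the scores are square-integrable but the loss has infinite variance, then $\Err\equiv\infty$ and every velocity is trivially optimal.

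Convention (B) cannot be dropped, even for smooth families. On $\HH=\{h\in\RR:|h|\ge1\}$ with Lebesgue measure, let $\Loss(h)=\operatorname{sgn}h$ and
\[
  \rho(h;\theta)=\tfrac14|h|^{-3/2}\Big[1+\operatorname{sgn}(h)\Big(\varphi\big(\theta\sqrt{|h|}\big)-\tfrac12\sin\theta\Big)\Big],
  \qquad \varphi(x)=x^3e^{-x^2}.
\]
These are positive probability densities, because $|\varphi|<\frac12$ and the odd part integrates to zero. Direct integration gives $\avgL=\frac12(\theta e^{-\theta^2}-\sin\theta)$. At $\theta=0$ we have $\nabla\avgL=0$, $s=-\frac12\operatorname{sgn}h$, and $\F=\frac14$. So FR-NGD selects $v=0$, whereas $\Err(v)=\frac12(1-v/2)^2$ is least at $v=2$.

\section{Conclusion}

FR-NGD leaves a mismatch with the replicator equation that is uncorrelated with every change of growth rates available to the model. This one fact shows both that the Moore-Penrose update solves the conjugate flow and that it is optimal, whatever the hypothesis space and the rank of the Fisher matrix.

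\begin{thebibliography}{14}

\bibitem[Amari(1998)]{amari}
S.-I. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10(2):251--276, 1998.

\bibitem[Boyd and Vandenberghe(2004)]{boyd}
S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Dumont et~al.(2026)]{dumont}
T. Dumont, T. Lacombe, and F.-X. Vialard. Learning Monge maps with constrained drifting models. arXiv:2603.25182, 2026.

\bibitem[Frank(2018)]{frank}
S. A. Frank. The Price equation program: simple invariances unify population dynamics, thermodynamics, probability, information and inference. arXiv:1810.09262, 2018.

\bibitem[Gallier(2019)]{gallier}
J. Gallier. The Schur complement and symmetric positive semidefinite (and definite) matrices. Notes, University of Pennsylvania, 2019.

\bibitem[Kakade(2001)]{kakade}
S. Kakade. A natural policy gradient. In \emph{Advances in Neural Information Processing Systems 14}, pages 1531--1538, 2001.

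\bibitem[Lehmann and Scheff\'e(1950)]{lehmann}
E. L. Lehmann and H. Scheff\'e. Completeness, similar regions, and unbiased estimation: Part I. \emph{Sankhy\=a}, 10:305--340, 1950.

\bibitem[M\"uller and Zeinhofer(2023)]{mz}
J. M\"uller and M. Zeinhofer. Achieving high accuracy with PINNs via energy natural gradients. arXiv:2302.13163, 2023.

\bibitem[M\"uller et~al.(2024)]{mcm}
J. M\"uller, S. \c{C}ayc{\i}, and G. Mont\'ufar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.

\bibitem[Nurbekyan et~al.(2022)]{nurbekyan}
L. Nurbekyan, W. Lei, and Y. Yang. Efficient natural gradient descent methods for large-scale PDE-based optimization problems. arXiv:2202.06236, 2022.

\bibitem[van Oostrum et~al.(2022)]{oostrum}
J. van Oostrum, J. M\"uller, and N. Ay. Invariance properties of the natural gradient in overparametrised systems. arXiv:2206.15273, 2022.

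\bibitem[Raab et~al.(2022)]{raab}
R. Raab, L. de Alfaro, and Y. Liu. Conjugate natural selection. arXiv:2208.13898, 2022.

\bibitem[Raykov and Veiga(2026)]{raykov}
Y. Raykov and R. Veiga. Information-geometric forward policy training in GFlowNets. arXiv:2608.03967, 2026.

\bibitem[Sutton et~al.(2000)]{sutton}
R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems 12}, pages 1057--1063, 2000.

\end{thebibliography}

\appendix
\section{Deferred Proof: Conjugate Natural Selection}\label{sec:proof}

We repeat the statement and prove it from the definitions.

\begin{thmagain}
Every velocity $v$ obeying \eqref{eq:primal} or \eqref{eq:conj} minimizes $\Err$ over $\RR^n$. More precisely, $\Err(v+w)=\Err(v)+\frac12\Var[w\cdot s]$ for all $w\in\RR^n$.
\end{thmagain}

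\begin{proof}
Since $\nabla\rho=\rho s$, convention (B) says that $\E[s]=0$ and $\E[\Loss s]=\nabla\avgL$. For any $v$, the variable $r=\Loss+v\cdot s$ therefore has mean $\avgL$, and
\[
  2\Err(v)=\Var[r],\qquad c:=\Cov[s,r]=\nabla\avgL+\F v .
\]
Either flow gives $\F c=0$: this is immediate for \eqref{eq:conj}, and for \eqref{eq:primal} it is \eqref{eq:penrose} applied to $\nabla\avgL$. So $c\cdot s$ has variance $c\cdot\F c=0$ and is almost surely constant, whence
\begin{equation}\label{eq:zero}
  |c|^2=\Cov[c\cdot s,\,r]=0 .
\end{equation}
Thus $r$ is uncorrelated with $s$, and for every $w$,
\[
  2\Err(v+w)=\Var[r+w\cdot s]=\Var[r]+\Var[w\cdot s]\ \ge\ \Var[r]=2\Err(v).\qedhere
\]
\end{proof}

\end{document}
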